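\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand*{\RR}{\mathbb{R}}
\DeclareMathOperator{\GW}{GW}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\aid}{\text{\upshape a-id}}
\newcommand*{\Fs}{F_{\mathrm{sort}}}

\title{On the Worst Case of Sorting in\\
Gromov--Wasserstein Assignment Problems on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x,y\in\RR^n$ have increasing components, and let $\alpha>0$.
Beinert, Heiss and Steidl found instances of the problem
$$
\max_{\sigma\in S_n}F_\sigma,\qquad
F_\sigma\coloneqq\sum_{i<k}|x_i-x_k|^\alpha\,|y_{\sigma(i)}-y_{\sigma(k)}|^\alpha,
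$$
in which a third permutation beats both the identity and the anti-identity.
We determine how strong such a counterexample can be.
For $\alpha\ge1$, we construct an involution of $S_n$, independent of the data,
with $F_\sigma+F_{\sigma^*}\le F_{\id}+F_{\aid}$.
Hence at most half of all permutations beat both monotone ones,
and the better of the two misses the maximum by at most half the range of $F$.
As $n\to\infty$, both constants $1/2$ are optimal for every $\alpha\ge1$,
and both jump to $1$ for every $\alpha<1$.
For $\alpha\ge1$ and points in $[0,1]$, the gap to the maximum is at most $n^2/32$,
where the constant is optimal for $\alpha=1$.
Finally, counterexamples with two symmetric point sets exist if and only if $\alpha<1$.
For $\alpha\ge1$, this yields the Gromov--Wasserstein distance between any two
symmetric distributions on the line with finite moments of order $2\alpha$.
\end{abstract}

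\section{Introduction}
The Gromov--Wasserstein (GW) distance of M\'emoli \cite{Mem} compares two metric measure spaces
through the coupling that distorts pairwise distances least.
Since this is a non-convex problem, the sliced GW distance \cite{VFTCC}
projects the data to lines and matches the projected points in increasing or decreasing order.
Beinert, Heiss and Steidl \cite{BHS} showed that this sorting step is not exact
for any of the costs $|s-t|^\alpha$, $\alpha>0$.
They exhibit one better permutation and a gap that is linear in the number $n$ of points,
so that it vanishes under the normalization $1/n^2$ of the GW objective.
For $\alpha=2$, the failure has since been studied numerically \cite{DLV} and by duality \cite{ZGMS}.

Sorting is known to be optimal in several special cases:
if one point set is equispaced \cite{LS},
if the measures are affine images of each other \cite[Thm.~9]{WZ},
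and, for $\alpha=2$, for symmetric densities \cite[Thm.~9.21]{Stu}
and for certain measures with two distant components \cite{DLV}.
For the maximal distortion of a matching on the line,
it is optimal up to the factor $2$ by \cite{HP}
and up to the sharp factor $7/4$ by \cite[Thm.~11]{BGP}.
We are not aware of earlier sharp worst-case bounds for the quadratic objective of \cite{BHS}.

This note provides such bounds.
We ask how many permutations can beat sorting, by how much,
and whether this can happen for two symmetric point sets.
All three answers change at the classical exponent $\alpha=1$.
For $\alpha\ge1$, the better monotone permutation always lies in the upper half of all permutations,
both by rank and by value, and neither statement can be improved.
For $\alpha<1$, it can lose against all but an exponentially small fraction of the permutations,
even on symmetric data.

\section{Gromov--Wasserstein and Sorted Assignments in $\RR$}\label{sec:upper}
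Let $c(s,t)\coloneqq|s-t|^\alpha$, and let $\mu,\nu$ be probability measures on $\RR$
with finite moments of order $2\alpha$.
With $\Pi(\mu,\nu)$ denoting their couplings, and without taking a root, we set
$$
\GW(\mu,\nu)\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}\mathcal E(\pi),\qquad
\mathcal E(\pi)\coloneqq\iint|c(s,s')-c(t,t')|^2\,\mathrm d\pi(s,t)\,\mathrm d\pi(s',t').
$$
Let $n\ge2$, $x_1\le\dots\le x_n$ and $y_1\le\dots\le y_n$.
The plan $\pi_\sigma\coloneqq\frac1n\sum_i\delta_{(x_i,y_{\sigma(i)})}$ of a permutation $\sigma\in S_n$ satisfies
\begin{equation}\label{eq:F}
\mathcal E(\pi_\sigma)=\mathrm{const}-\frac4{n^2}F_\sigma
\qquad\text{with}\qquad
F_\sigma\coloneqq\sum_{i<k}c(x_i,x_k)\,c(y_{\sigma(i)},y_{\sigma(k)}),
\end{equation}
where the constant does not depend on $\sigma$.
We write $F_{\max}$ and $F_{\min}$ for the extreme values of $F_\sigma$,
and $\Fs\coloneqq\max\{F_\id,F_\aid\}$, where $\aid(i)\coloneqq n+1-i$.
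The strength of a counterexample is measured by
the \emph{share of better permutations}, the \emph{relative gap} and the \emph{normalized gap}
$$
\beta\coloneqq\frac{|\{\sigma:F_\sigma>\Fs\}|}{n!},\qquad
\varrho\coloneqq\frac{F_{\max}-\Fs}{F_{\max}-F_{\min}},\qquad
\gamma\coloneqq\frac{F_{\max}-\Fs}{n^2(x_n-x_1)^\alpha(y_n-y_1)^\alpha},
$$
with $0/0\coloneqq0$.
The first two are standard quality measures for heuristics, see \cite{Zem,GY}.
By \eqref{eq:F}, they are the same whether we maximize $F_\sigma$ or minimize $\mathcal E(\pi_\sigma)$.
Our main result, contained in Propositions~\ref{prop:inv} and~\ref{prop:share}, is
$$
\sup_{n,x,y}\beta=\sup_{n,x,y}\varrho=
\begin{cases}1,&0<\alpha<1,\\[2pt] \frac12,&\alpha\ge1.\end{cases}
$$

We call $x$ \emph{symmetric} if $x_i+x_{n+1-i}$ does not depend on $i$.
Further, let $\varphi(t)\coloneqq\max\{t,0\}^\alpha$.
We begin with a simple bound that holds for all exponents.

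\begin{proposition}\label{prop:two}
For every $\alpha>0$, we have $F_{\max}\le F_\id+F_\aid\le2\Fs$.
The factor $2$ cannot be replaced by a smaller one independent of $n$.
\end{proposition}

\begin{proof}
Separating the pairs whose order is kept by $\sigma$ from the others gives
$$
F_\sigma=\sum_{i,k=1}^n\varphi(x_k-x_i)\,\varphi(y_{\sigma(k)}-y_{\sigma(i)})
+\sum_{i,k=1}^n\varphi(x_k-x_i)\,\varphi(y_{\sigma(i)}-y_{\sigma(k)}).
$$
Since $\varphi$ is non-decreasing, the rearrangement inequality for each fixed $i$ shows that
the first sum does not decrease if $y_{\sigma(k)}$ is replaced by $y_k$.
Afterwards, for each fixed $k$, we may replace $y_{\sigma(i)}$ by $y_i$.
Thus the first sum is at most $F_\id$.
The same two steps with $y_{n+1-k}$ and $y_{n+1-i}$ bound the second sum by $F_\aid$.
The limit configuration in \cite{BHS} has $\Fs=n-2+2^\alpha$ and $F_{\max}\ge2(n-2)$,
which gives the last claim.
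\end{proof}

For $\alpha\ge1$, we bound $F$ from above by a linear assignment objective
that is exact at both monotone permutations.
We use the known decomposition of Monge matrices into $0$-$1$ matrices \cite{RW},
whose application to quadratic assignment problems we take from \cite{BCRW}.
Each term is then estimated row by row, in the spirit of the Gilmore--Lawler bound \cite{Gil,Law}.

Let $L_p\coloneqq\{1,\dots,p\}$ and $R_r\coloneqq\{n+1-r,\dots,n\}$.
A \emph{block} is a pair $\{L_p,R_r\}$ with $p,r\ge1$ and $p+r\le n$.
We write it as $P=(A,A')$ with $|A|\le|A'|$, taking $A=L_p$ if $p=r$.
Its \emph{sign} $s(P)$ is $+$ if $A=L_p$ and $-$ if $A=R_r$.
For two blocks $P=(A,A')$ and $Q=(B,B')$, we define
$$
u\coloneqq\min\{|A|,|B|\},\qquad v\coloneqq\max\{|A|,|B|\},\qquad z\coloneqq\min\{|A'|,|B'|\},
$$
$$
w\coloneqq\max\{z-v,0\},\qquad h_\sigma\coloneqq|\sigma(A)\cap B|,
$$
and display the arguments $(P,Q)$ only where needed.
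Since $v\le n/2$ and $z\le n-v$, we have
\begin{equation}\label{eq:basic}
0\le w\le n-2v,\qquad 0\le h_\sigma\le u,\qquad
(h_\id,h_\aid)=\begin{cases}(u,0),&s(P)=s(Q),\\ (0,u),&s(P)\ne s(Q).\end{cases}
\end{equation}

\begin{lemma}\label{lem:lin}
Let $\alpha\ge1$. There are weights $a_P,b_Q\ge0$ on the blocks with
$\sum_Pa_P=(x_n-x_1)^\alpha$ and $\sum_Qb_Q=(y_n-y_1)^\alpha$, and a number $C$, such that
\begin{equation}\label{eq:lin}
F_\sigma\le C+\sum_{P,Q}a_P\,b_Q\,w(P,Q)\,h_\sigma(P,Q)\qquad\text{for all }\sigma\in S_n,
\end{equation}
with equality for $\sigma=\id$ and $\sigma=\aid$.
If $x$ is symmetric, the mirror images $\{L_p,R_r\}$ and $\{L_r,R_p\}$ have the same weight $a$.
The same holds for $y$ and $b$.
\end{lemma}

\begin{proof}
Let $G(p,r)\coloneqq\varphi(x_{n+1-r}-x_p)$ for $1\le p,r\le n$, which vanishes for $p+r>n$.
We give the block $P=\{L_p,R_r\}$ the weight
$$
a_P\coloneqq G(p,r)-G(p+1,r)-G(p,r+1)+G(p+1,r+1).
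$$
It has the form $\varphi(t)-\varphi(t-d)-\varphi(t-d')+\varphi(t-d-d')$ with $d,d'\ge0$,
and is non-negative because $\varphi$ is convex on $\RR$.
For symmetric $x$, we have $G(p,r)=G(r,p)$, so that mirror images have equal weights.
Telescoping yields
$$
c(x_i,x_k)=G(i,n+1-k)=\sum_{P=\{L_p,R_r\}:\ i\in L_p,\ k\in R_r}a_P,\qquad i<k.
$$
Thus $c(x_i,x_k)$ is the total weight of the blocks having one of $i,k$ in each of their two sets.
The case $(i,k)=(1,n)$ gives the sum of all weights.
Defining $b_Q$ from $y$ in the same way, we obtain $F_\sigma=\sum_{P,Q}a_Pb_QN_\sigma(P,Q)$ with
$$
N_\sigma\coloneqq|\sigma(A)\cap B|\,|\sigma(A')\cap B'|+|\sigma(A)\cap B'|\,|\sigma(A')\cap B|.
$$
It remains to show that
\begin{equation}\label{eq:N}
N_\sigma\le h_\sigma z+(u-h_\sigma)\min\{v,z\}=u\min\{v,z\}+w\,h_\sigma,
\end{equation}
with equality for $\id$ and $\aid$.
No term changes if $(\sigma,P,Q)$ is replaced by $(\sigma^{-1},Q,P)$,
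so we may assume $u=|A|$ and $v=|B|$.
Then $\min\{v,z\}=\min\{|A'|,|B|\}$, and \eqref{eq:N} follows from
$$
|\sigma(A')\cap B'|\le z,\qquad|\sigma(A)\cap B'|\le u-h_\sigma,\qquad|\sigma(A')\cap B|\le\min\{v,z\}.
$$
For monotone $\sigma$, the sets $\sigma(A)$ and $\sigma(A')$ are segments at opposite ends of $\{1,\dots,n\}$.
If $\sigma(A)$ lies at the same end as $B$, then $\sigma(A)\subset B$ and $|\sigma(A')\cap B'|=z$.
Otherwise, $\sigma(A)\subset B'$ and $|\sigma(A')\cap B|=\min\{v,z\}$.
In both cases, \eqref{eq:N} is an equality.
\end{proof}

Only the convexity of $\varphi$ has been used for the signs of the weights,
and this is the only place where the following three propositions need $\alpha\ge1$.
The first one pairs each permutation that beats sorting with one that loses by at least as much.

\begin{proposition}\label{prop:inv}
For every $n\ge2$, there is an involution $\sigma\mapsto\sigma^*$ of $S_n$ such that
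\begin{equation}\label{eq:inv}
F_\sigma+F_{\sigma^*}\le F_\id+F_\aid
\end{equation}
for all $\sigma\in S_n$, all ordered $x,y\in\RR^n$ and all $\alpha\ge1$.
In particular, $\beta\le\frac12$ and $\varrho\le\frac12$ for $\alpha\ge1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:lin} and $h_\id+h_\aid=u$, inequality \eqref{eq:inv} follows from
\begin{equation}\label{eq:hh}
h_\sigma+h_{\sigma^*}\le\min\{|A|,|B|\}\qquad\text{for all blocks }P=(A,A'),\ Q=(B,B').
\end{equation}
Let $m\coloneqq\lfloor n/2\rfloor$, $H_+\coloneqq L_m$ and $H_-\coloneqq R_m$,
so that $A\subset H_{s(P)}$ and $B\subset H_{s(Q)}$.

First let $n$ be even.
The four sets $J_{s,t}\coloneqq\sigma(H_s)\cap H_t$ with $s,t\in\{+,-\}$ partition $\{1,\dots,n\}$.
In the table of their cardinalities, each row and each column sums to $m$.
Hence $|J_{s,t}|=|J_{-s,-t}|$.
Let $\tau$ map each $J_{s,t}$ increasingly onto $J_{-s,-t}$, and set $\sigma^*\coloneqq\tau\circ\sigma$.
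Then $\tau^2=\id$, and $\tau$ exchanges $H_+$ with $H_-$ as well as $\sigma(H_+)$ with $\sigma(H_-)$.
Consequently,
$$
\sigma^*(H_s)=\sigma(H_{-s})\qquad\text{and}\qquad(\sigma^*)^{-1}(H_t)=\sigma^{-1}(H_{-t}).
$$
By the first identity, the four sets belonging to $\sigma^*$ are $J^*_{s,t}=J_{-s,t}$.
They define the same $\tau$, so that $\sigma^{**}=\sigma$.
The first identity also shows that $\sigma(A)$ and $\sigma^*(A)$ are disjoint,
whence $h_\sigma+h_{\sigma^*}\le|B|$.
By the second one, $\sigma^{-1}(B)$ and $(\sigma^*)^{-1}(B)$ are disjoint,
whence $h_\sigma+h_{\sigma^*}\le|A|$.

Now let $n$ be odd.
The same construction on $H_+\cup H_-$ gives an involution satisfying \eqref{eq:hh}
on the permutations that fix $m+1$.
For general $\sigma$, let $\xi$ be the transposition of $m+1$ and $\sigma^{-1}(m+1)$,
or the identity if these coincide.
Then $\bar\sigma\coloneqq\sigma\circ\xi$ fixes $m+1$, and we set $\sigma^*\coloneqq\bar\sigma^*\circ\xi$.
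Since $\sigma^*$ leads to the same $\xi$, this is an involution.
From $\xi(A)\subset A\cup\{m+1\}$ and $m+1\notin B$,
we get $h_\sigma\le h_{\bar\sigma}$ and $h_{\sigma^*}\le h_{\bar\sigma^*}$, which proves \eqref{eq:hh}.

By \eqref{eq:inv}, the involution maps $\{\sigma:F_\sigma>\Fs\}$ injectively into $\{\sigma:F_\sigma<\Fs\}$,
so $\beta\le\frac12$.
For a maximizer $\sigma$, it gives $F_{\max}+F_{\min}\le2\Fs$, so $\varrho\le\frac12$.
\end{proof}

Next, we bound the gap itself.

\begin{proposition}\label{prop:gap}
For $\alpha\ge1$, we have
$$
F_{\max}-\Fs\le\frac{n^2}{32}\,(x_n-x_1)^\alpha\,(y_n-y_1)^\alpha .
$$
\end{proposition}

\begin{proof}
If $x$ or $y$ is constant, then $F\equiv0$.
Otherwise, we rescale so that the weights $a,b$ in Lemma~\ref{lem:lin} are probability vectors.
Fix $\sigma$, put $T(P,Q)\coloneqq w\,h_\sigma\ge0$, and let
$$
\Lambda_+\coloneqq\sum_{s(P)=s(Q)}a_Pb_Q\,T(P,Q),\qquad
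\Lambda_-\coloneqq\sum_{s(P)\ne s(Q)}a_Pb_Q\,T(P,Q).
$$
Lemma~\ref{lem:lin} and \eqref{eq:basic} give $F_\sigma-F_\id\le\Lambda_-$ and $F_\sigma-F_\aid\le\Lambda_+$.
It therefore suffices to prove $\min\{\Lambda_+,\Lambda_-\}\le n^2/32$
for arbitrary probability vectors $a,b$ on the blocks.

If $P_1$ and $P_2$ have different signs, then their smaller sets are disjoint.
Thus $h_\sigma(P_1,Q)+h_\sigma(P_2,Q)\le|B|$ for every $Q=(B,B')$, and \eqref{eq:basic} yields
\begin{equation}\label{eq:T}
T(P_1,Q)+T(P_2,Q)\le|B|\,(n-2|B|)\le\frac{n^2}8 .
\end{equation}
Likewise, $T(P,Q_1)+T(P,Q_2)\le n^2/8$ if $Q_1$ and $Q_2$ have different signs.

For fixed $b$, the linear map $a\mapsto(\Lambda_+,\Lambda_-)$ sends the simplex
onto a possibly degenerate convex polygon.
Moving in the direction $(1,1)$ as far as this polygon permits,
we reach a convex combination of at most two of its vertices without decreasing $\min\{\Lambda_+,\Lambda_-\}$.
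Hence we may assume that $a$ is supported on at most two blocks.
Keeping this $a$ fixed, we achieve the same for $b$.
If each of the two supports contains only one sign, then $\Lambda_+=0$ or $\Lambda_-=0$.
In the remaining cases, we find $\lambda\in[0,1]$ and $t_1,t_2\ge0$ with
\begin{equation}\label{eq:lam}
\Lambda_+\le\lambda t_1,\qquad\Lambda_-\le(1-\lambda)t_2,\qquad t_1+t_2\le\frac{n^2}8 .
\end{equation}

Suppose that exactly one support, say that of $b$, contains only one sign.
Let $a$ be supported on $P_1,P_2$, where $P_1$ has this sign.
By \eqref{eq:T}, we may take $\lambda\coloneqq a_{P_1}$ and $t_i\coloneqq\sum_Qb_QT(P_i,Q)$.

Otherwise, the supports are $\{P_1,P_2\}$ and $\{Q_1,Q_2\}$,
where $P_1,Q_1$ have sign $+$ and $P_2,Q_2$ have sign $-$.
Take $\lambda\coloneqq a_{P_1}b_{Q_1}+a_{P_2}b_{Q_2}$.
Let $t_1$ be the larger diagonal entry and $t_2$ the larger off-diagonal entry
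of the matrix $(T(P_i,Q_j))_{i,j=1}^2$.
These two entries share a row or a column, so that \eqref{eq:lam} holds again.

Finally, \eqref{eq:lam} implies
$\min\{\Lambda_+,\Lambda_-\}\le\sqrt{\lambda(1-\lambda)}\,\sqrt{t_1t_2}\le\frac12\cdot\frac{n^2}{16}$.
\end{proof}

One of the two point sets in the counterexample of \cite{BHS} is symmetric.
For $\alpha\ge1$, the other one cannot be made symmetric as well.

\begin{proposition}\label{prop:sym}
If $\alpha\ge1$ and both $x$ and $y$ are symmetric, then $F_\id=F_\aid=F_{\max}$.
\end{proposition}

\begin{proof}
If $w(P,Q)>0$, then $|A|<|A'|$ and $|B|<|B'|$, so that neither block is its own mirror image.
Mirroring $P$, $Q$ or both splits the terms of \eqref{eq:lin} with $w>0$ into groups of four
with a common coefficient $a_Pb_Qw\ge0$.
With $p=|A|$ and $q=|B|$, the four values $h_\sigma$ in a group add up to
$$
|\sigma(L_p\cup R_p)\cap(L_q\cup R_q)|\le2\min\{p,q\},
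$$
with equality for $\id$ and $\aid$.
Thus both maximize the right-hand side of \eqref{eq:lin}, which is exact for them.
\end{proof}

These bounds do not depend on the restriction to permutations.
Let $f,g$ be the quantile functions of $\mu,\nu$, and let $U$ be uniform on $(0,1)$.
We denote the laws of $(f(U),g(U))$ and $(f(U),g(1-U))$ by $\pi^\uparrow$ and $\pi^\downarrow$.
For $\alpha=2$ and measures with densities, part (iii) below is the one-dimensional case of
Sturm's theorem \cite[Thm.~9.21]{Stu}.

\begin{corollary}\label{cor:gw}
Let $\alpha\ge1$, and let $\mu,\nu$ be probability measures on $\RR$ with finite moments of order $2\alpha$.
\begin{enumerate}[\upshape(i)]
\item We have $\mathcal E(\pi^\uparrow)+\mathcal E(\pi^\downarrow)\le\GW(\mu,\nu)+\sup_{\pi\in\Pi(\mu,\nu)}\mathcal E(\pi)$.
\item If $\mu,\nu$ are supported in $[0,1]$, then
$\min\{\mathcal E(\pi^\uparrow),\mathcal E(\pi^\downarrow)\}\le\GW(\mu,\nu)+\frac18$.
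\item If each of $\mu,\nu$ is symmetric about some point, then
$$
\GW(\mu,\nu)=\int_0^1\!\!\int_0^1\bigl(|f(s)-f(t)|^\alpha-|g(s)-g(t)|^\alpha\bigr)^2\,\mathrm ds\,\mathrm dt .
$$
\end{enumerate}
\end{corollary}

\begin{proof}
The couplings of $\mu,\nu$ are the images under $f\times g$ of the copulas,
that is, of the probability measures $\omega$ on $[0,1]^2$ with uniform marginals.
Let $E_{f,g}(\omega)$ be the value of $\mathcal E$ at this image,
and let $K_f(s,t)\coloneqq|f(s)-f(t)|^\alpha$.
The map $f\mapsto K_f$ is continuous from $L^{2\alpha}(0,1)$ to $L^2((0,1)^2)$.
For all $\tilde f,\tilde g\in L^{2\alpha}$, the triangle inequality in $L^2(\omega\otimes\omega)$ gives
$$
\bigl|E_{f,g}(\omega)^{1/2}-E_{\tilde f,\tilde g}(\omega)^{1/2}\bigr|
\le\|K_f-K_{\tilde f}\|_2+\|K_g-K_{\tilde g}\|_2 .
$$
Hence $E_{f,g}$ is bounded and depends continuously on $f,g\in L^{2\alpha}$, uniformly in $\omega$.
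Approximating $f,g$ by continuous functions on $[0,1]$,
we also see that $E_{f,g}$ is weakly continuous on the copulas.

Let $f_n,g_n$ be the step functions whose values $x_i,y_i$ are the averages of $f,g$
over $\Omega_i\coloneqq(\frac{i-1}n,\frac in)$.
They converge to $f,g$ in $L^{2\alpha}$.
The vectors $x,y$ are ordered, lie in $[0,1]^n$ in case (ii), and are symmetric in case (iii).
The uniform distribution $\omega_\sigma$ on $\bigcup_i\Omega_i\times\Omega_{\sigma(i)}$ is a copula with
$E_{f_n,g_n}(\omega_\sigma)=\mathcal E(\pi_\sigma)$.
Therefore
$$
\max_{\sigma\in S_n}|\mathcal E(\pi_\sigma)-E_{f,g}(\omega_\sigma)|\to0 .
$$
In particular, $\mathcal E(\pi_\id)\to\mathcal E(\pi^\uparrow)$,
$\mathcal E(\pi_\aid)\to\mathcal E(\pi^\downarrow)$ and
$\limsup_n\max_\sigma\mathcal E(\pi_\sigma)\le\sup_{\Pi(\mu,\nu)}\mathcal E$.

Given a copula $\omega$, let $\sigma_n$ match the ranks of the two coordinates
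of $n$ independent samples from $\omega$.
By the Glivenko--Cantelli theorem, $\omega_{\sigma_n}\to\omega$ weakly almost surely.
Thus $\limsup_n\min_\sigma\mathcal E(\pi_\sigma)\le\GW(\mu,\nu)$.
In view of \eqref{eq:F}, the three claims follow from
Propositions~\ref{prop:inv}, \ref{prop:gap} and~\ref{prop:sym} as $n\to\infty$.
\end{proof}

\section{Extremal Counterexamples in $\RR$}\label{sec:lower}
We now show that the constants $\frac12$ and $\frac1{32}$ cannot be lowered, and that
Propositions~\ref{prop:inv}, \ref{prop:gap} and~\ref{prop:sym} all fail for every $\alpha<1$.
As in \cite{BHS}, it suffices to compute with coinciding points.
Indeed, adding $\zeta\,(i-\frac{n+1}2)$ with $\zeta>0$ to $x_i$ and $y_i$
separates the points and preserves symmetry.
For small $\zeta$, all strict inequalities between the values $F_\sigma$ persist, so that $\beta$ does not decrease.
Moreover, $\varrho$ and $\gamma$ are continuous wherever their denominators are positive.

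\begin{proposition}\label{prop:share}
Let $\epsilon>0$.
\begin{enumerate}[\upshape(i)]
\item If $\alpha\ge1$, then for all sufficiently large $n$ there are $x,y\in\RR^n$
with strictly increasing components such that $\beta>\frac12-\epsilon$ and $\varrho>\frac12-\epsilon$.
\item If $0<\alpha<1$, then there is $\kappa=\kappa(\alpha,\epsilon)>0$ such that,
for all sufficiently large $n$, there are symmetric $x,y\in\RR^n$ with strictly increasing components,
$\beta\ge1-\mathrm e^{-\kappa n}$ and $\varrho>1-\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts, $x_n-x_1=1$, and $y$ consists of $k$ entries $-1$, followed by $n-2k$ entries $0$ and $k$ entries $1$.
Let
$$
D_i\coloneqq\sum_{\ell=1}^nc(x_i,x_\ell)\qquad\text{and}\qquad I_\sigma\coloneqq\{i:y_{\sigma(i)}\ne0\}.
$$
A pair with at most one index in $I_\sigma$ contributes equally to $F_\sigma$ and to $\sum_{i\in I_\sigma}D_i$.
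For each of the $\binom{2k}2$ pairs inside $I_\sigma$, the cost $c(x_i,x_\ell)\le1$
has the factor $0$ or $2^\alpha$ in the former and the factor $2$ in the latter. Hence
\begin{equation}\label{eq:out}
\Bigl|F_\sigma-\sum_{i\in I_\sigma}D_i\Bigr|\le2k^2\max\{2,2^\alpha\}.
\end{equation}
Note that $I_\id=I_\aid=L_k\cup R_k$.
For uniformly distributed $\sigma$, the set $I_\sigma$ is a uniformly distributed subset of size $2k$.

(i) Fix $k\ge1$ and $\vartheta\in(0,\frac12)$.
Let $x$ consist of $m\coloneqq\lfloor\vartheta n\rfloor$ zeros and $n-m$ ones.
Then $D_i=n-m$ for $i\le m$ and $D_i=m$ otherwise.
With $Z_\sigma\coloneqq|I_\sigma\cap L_m|$, estimate \eqref{eq:out} reads
$$
F_\sigma=2km+(n-2m)\,Z_\sigma+O(1)\qquad\text{as }n\to\infty,
$$
uniformly in $\sigma$.
For large $n$, the number $Z_\sigma$ takes all values $0,\dots,2k$, and $Z_\id=Z_\aid=k$.
Since $n-2m\to\infty$, we get $\varrho\to\frac12$,
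and eventually every $\sigma$ with $Z_\sigma>k$ satisfies $F_\sigma>\Fs$.
The law of $Z_\sigma$ tends to the binomial law with parameters $2k$ and $\vartheta$, so that
$$
\liminf_{n\to\infty}\beta\ge\sum_{j=k+1}^{2k}\binom{2k}j\vartheta^j(1-\vartheta)^{2k-j}.
$$
As $\vartheta\to\frac12$, the right-hand side tends to $\frac12\bigl(1-4^{-k}\binom{2k}k\bigr)$.
It thus exceeds $\frac12-\epsilon$ if we first choose $k$ large and then $\vartheta$ close to $\frac12$.

(ii) Since $\alpha<1$, we can fix $\vartheta$ with $1/(4-2^\alpha)<\vartheta<\frac12$.
Let $x$ consist of $m\coloneqq\lfloor\vartheta n\rfloor$ entries $-\frac12$,
followed by $n-2m$ entries $0$ and $m$ entries $\frac12$.
The outer points have $D_i=m+2^{-\alpha}(n-2m)$, and the central points have $D_i=2^{1-\alpha}m$.
The central value exceeds the outer one by
$$
\Delta=2^{-\alpha}\bigl((4-2^\alpha)m-n\bigr)\ge\delta n
$$
for some $\delta>0$ and all large $n$.
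Put $\lambda\coloneqq1-2\vartheta$ and $k\coloneqq\lfloor\eta n\rfloor$, where $\eta>0$ is so small that
$$
2\eta<\min\{\vartheta,\lambda\},\qquad8\eta\le\delta\lambda,\qquad\frac{4\eta}{\delta-4\eta}<\epsilon .
$$
Let $Z_\sigma$ now count the $i\in I_\sigma$ with $x_i=0$.
For large $n$, we have $Z_\id=Z_\aid=0$ and $\max_\sigma Z_\sigma=2k$, and \eqref{eq:out} becomes
$$
|F_\sigma-2kD_1-\Delta Z_\sigma|\le4k^2 .
$$
It follows that
$$
1-\varrho=\frac{\Fs-F_{\min}}{F_{\max}-F_{\min}}
\le\frac{8k^2}{2k\Delta-8k^2}\le\frac{4\eta}{\delta-4\eta}<\epsilon .
$$
Further, $Z_\sigma>\lambda k$ implies $\Delta Z_\sigma>\delta\lambda nk\ge8k^2$ and thus $F_\sigma>\Fs$.
For uniformly distributed $\sigma$, the variable $Z_\sigma$ is hypergeometric with $2k$ draws
and mean at least $2\lambda k$.
Hoeffding's inequality for sampling without replacement \cite{Hoe} states that
$\mathbb P(Z_\sigma\le\mathbb EZ_\sigma-t)\le\mathrm e^{-t^2/k}$ for $t>0$.
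With $t=\lambda k$, we obtain $\beta\ge1-\mathrm e^{-\lambda^2k}$,
so that $\kappa\coloneqq\lambda^2\eta/2$ works for large $n$.
\end{proof}

To obtain a gap of order $n^2$, we replace the outliers of \cite{BHS} by clusters of size proportional to $n$.
Splitting the central cluster as well keeps the constant bounded away from zero for large $\alpha$.

\begin{proposition}\label{prop:lower}
Let $\gamma_\alpha$ be the supremum of $\gamma$ over all $n$ and all $x,y\in\RR^n$
with strictly increasing components. Then
$$
\gamma_\alpha>\frac1{32}\quad\text{for }0<\alpha<1,\qquad
\gamma_1=\frac1{32},\qquad
\frac1{448}\le\gamma_\alpha\le\frac1{32}\quad\text{for }\alpha>1 .
$$
\end{proposition}

\begin{proof}
The upper bounds are Proposition~\ref{prop:gap}.
Let $n=2m$, $1\le k\le m/2$ and $0<t\le\frac12$.
Let $x$ take the values $0,\,t,\,1-t,\,1$ with multiplicities $k,\,m-k,\,m-k,\,k$,
and let $y$ consist of $2k$ zeros and $n-2k$ ones.
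We abbreviate $c_1\coloneqq t^\alpha$, $c_2\coloneqq(1-t)^\alpha$ and $c_3\coloneqq(1-2t)^\alpha$.
By the symmetry of $x$,
$$
F_\id=F_\aid=k\bigl[(m-2k)c_1+(m-k)c_2+k\bigr]+k\bigl[(m-k)c_3+kc_2\bigr].
$$
Every $\sigma$ mapping $L_k\cup R_k$ onto $L_{2k}$ has $F_\sigma=2k(m-k)(c_1+c_2)$. Hence
\begin{equation}\label{eq:ex}
F_{\max}-\Fs\ge k\bigl[mc_1+(m-k)(c_2-c_3)-k(1+c_2)\bigr].
\end{equation}
For $t=\frac12$, the right-hand side equals $2^{-\alpha}k\,(n-(2+2^\alpha)k)$.
Letting $k/n\to1/(2(2+2^\alpha))$, we find
$$
\gamma_\alpha\ge\frac1{4\cdot2^\alpha(2+2^\alpha)} .
$$
This bound equals $\frac1{32}$ for $\alpha=1$ and is larger for $\alpha<1$.
For $\alpha>1$, we choose $t=1-2^{-1/\alpha}$ and $n=28k$.
Then $c_2=\frac12$ and $c_3\le c_2^2=\frac14$,
so that the right-hand side of \eqref{eq:ex} is at least $k(m-7k)/4=n^2/448$.
\end{proof}

The suprema of $\beta$ and $\varrho$ are thus known for every exponent,
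but we have determined $\gamma_\alpha$ only for $\alpha=1$.
For the squared distance, the bounds above give $\frac1{96}\le\gamma_2\le\frac1{32}$.
We leave its exact value open.

\begin{thebibliography}{99}

\bibitem{BHS} R.~Beinert, C.~Heiss, and G.~Steidl.
On assignment problems related to Gromov--Wasserstein distances on the real line.
\emph{SIAM J. Imaging Sci.}, 16(2), 2023. arXiv:2205.09006.

\bibitem{BGP} J.~Breitung, T.~Gervens, and J.~P\"orzgen.
Graph distortion distances, Gromov--Hausdorff and the hardness of Gromov--Wasserstein.
arXiv:2610.16926, 2026.

\bibitem{BCRW} R.~E. Burkard, E.~\c{C}ela, G.~Rote, and G.~J. Woeginger.
The quadratic assignment problem with a monotone anti-Monge and a symmetric Toeplitz matrix: easy and hard cases.
\emph{Math. Program.}, 82:125--158, 1998.

\bibitem{DLV} T.~Dumont, T.~Lacombe, and F.-X. Vialard.
On the existence of Monge maps for the Gromov--Wasserstein problem.
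\emph{Found. Comput. Math.}, 25, 2025. arXiv:2210.11945.

\bibitem{Gil} P.~C. Gilmore.
Optimal and suboptimal algorithms for the quadratic assignment problem.
\emph{J. Soc. Indust. Appl. Math.}, 10:305--313, 1962.

\bibitem{GY} G.~Gutin and A.~Yeo.
Polynomial approximation algorithms for the TSP and the QAP with a factorial domination number.
\emph{Discrete Appl. Math.}, 119:107--116, 2002.

\bibitem{HP} A.~Hall and C.~Papadimitriou.
Approximating the distortion.
In \emph{Proc. APPROX-RANDOM}, 2005.

\bibitem{Hoe} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{LS} M.~Laurent and M.~Seminaroti.
The quadratic assignment problem is easy for Robinsonian matrices with Toeplitz structure.
\emph{Oper. Res. Lett.}, 43(1):103--109, 2015.

\bibitem{Law} E.~L. Lawler.
The quadratic assignment problem.
\emph{Management Sci.}, 9:586--599, 1963.

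\bibitem{Mem} F.~M\'emoli.
Gromov--Wasserstein distances and the metric approach to object matching.
\emph{Found. Comput. Math.}, 11:417--487, 2011.

\bibitem{RW} R.~Rudolf and G.~J. Woeginger.
The cone of Monge matrices: extremal rays and applications.
\emph{Math. Methods Oper. Res.}, 42:161--168, 1995.

\bibitem{Stu} K.-T. Sturm.
The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces.
\emph{Mem. Amer. Math. Soc.}, 290, 2023. arXiv:1208.0434.

\bibitem{VFTCC} T.~Vayer, R.~Flamary, R.~Tavenard, L.~Chapel, and N.~Courty.
Sliced Gromov--Wasserstein.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{WZ} R.~Wang and Z.~Zhang.
Quadratic-form optimal transport.
arXiv:2501.04658, 2025.

\bibitem{Zem} E.~Zemel.
Measuring the quality of approximate solutions to zero-one programming problems.
\emph{Math. Oper. Res.}, 6:319--332, 1981.

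\bibitem{ZGMS} Z.~Zhang, Z.~Goldfeld, Y.~Mroueh, and B.~K. Sriperumbudur.
Gromov--Wasserstein distances: entropic regularization, duality, and sample complexity.
\emph{Ann. Statist.}, 52, 2024. arXiv:2212.12848.

\end{thebibliography}

\end{document}
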